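\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{The Long-Run Price of Plausible Deniability\\ for Repeat Whistleblowers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Organizations retaliate against people, and a person whose concern goes unresolved may report it again. Richter and Kusner protect a single report by making the audit transcript $(0,\delta)$-differentially private. They leave open how to protect a person at less than linear cost in the number of reports, and how to do without a trusted auditor. We address both questions. An auditor chooses among $C$ targets and counts each person once per target between audits. Everyone files at most $k$ reports, possibly in reaction to earlier audits. The \emph{deficit} of an audit is the amount by which its target's count falls short of the largest count. For $\delta\le 1/8$, $\beta\le 1/100$ and all sufficiently long horizons, we prove that the best deficit attainable at each step with probability $1-\beta$, under per-person $(0,\delta)$-privacy, is
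\[
\Theta\bigl(\sqrt{k}\,\log(C/\beta)/\delta\bigr).
\]
The exponential mechanism attains this at every horizon. Our main result is the lower bound, which applies to every auditor. Its proof uses a horizon that is doubly exponential in $k$, and polynomial in $C/\beta$ for fixed $k$. We then allow unlimited reports on streams that are fixed in advance. For fixed $C$ and $\delta$, the optimal deficit at counts up to $n$ is $(2+o(1))\sqrt{(1-\delta)n\ln(1/\beta)/\delta}$, as $n\to\infty$ and then $\beta\to0$. One private coin flip per person attains this without a trusted auditor. A trusted auditor cannot improve the constant, even under $(\epsilon,\delta)$-privacy with any fixed $\epsilon$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A confidential reporting channel hides a whistleblower's message, but the audit that follows is visible. An organization that knows who had access to the evidence can use the timing of audits to decide whom to punish. Randomizing the auditor's response weakens this inference \citep{chassang2019}. \citet{richter2026} turned the idea into a formal guarantee. In their model an auditor selects one target per step, an audit clears that target's pending reports, and any single report changes the distribution of the whole transcript by at most $\delta$ in total variation.

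The guarantee that a whistleblower needs covers everything she files. An engineer may raise concerns about several teams, or raise the same concern again after an audit has changed nothing. Her later reports then depend on the auditor's earlier decisions. \citet{richter2026} handle $k$ reports by group privacy, which gives their mechanism a noise scale of order $k\sqrt{\log T}/\delta$ over $T$ steps. They name this linear cost as the first limitation of their work, and the need to trust the auditor as the second.

How much accuracy must an auditor give up to protect a person? Existing lower bounds do not settle this, because $(0,\delta)$-privacy is unusually permissive. Group privacy says nothing about more than $1/\delta$ people. An auditor may also expose a $\delta$ fraction of reporters completely. For a single decision and $k=1$, adding independent uniform noise on $[0,1/\delta]$ to the counts is private and never misses the largest count by more than $1/\delta$, however many targets there are. So the usual logarithmic cost of private selection is absent from any one audit.

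We show that this cost returns over a long sequence of audits, and that it multiplies the cost of repeat reporting. The reset is what brings it back. Each audit lets the reporting process start again, so a rare situation in which the auditor is sensitive can be recreated until it occurs. A person who reacts to audits can then file every one of her reports in such a situation.

\subsubsection*{Our contributions:}
\begin{itemize}
\item \textbf{Per-person formalization (Sections~\ref{sec:framework}--\ref{sec:baseline}).} We extend the model to people whose reports may react to past audits. For small $\delta$ and $\beta$, a deficit of order $\sqrt k/\delta$ is already necessary on fixed streams of length $3k$.
\item \textbf{A horizon-free auditor (Section~\ref{sec:mechanism}, Theorem~\ref{thm:upper}).} The exponential mechanism on active counts protects $k$ reports with deficit $\sqrt{k}\ln(C/\beta)/(2\delta)$ at failure probability $\beta$ per step. The analysis adapts the charging idea of \citet{gupta2010}.
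\item \textbf{A matching lower bound (Section~\ref{sec:lower}, Theorem~\ref{thm:lower}).} For reactive reports, $\delta\le1/8$, $\beta\le1/100$ and long enough horizons, no auditor improves on this by more than an absolute constant factor. The bound is tight in $C$, $k$, $\delta$ and $\beta$ simultaneously.
\item \textbf{Unlimited reports without trust (Section~\ref{sec:unlimited}, Theorem~\ref{thm:coin}).} On fixed streams with unlimited reports, one coin flip per person is optimal, including the leading constant, in the limit of large counts and then small failure probability. The reason is structural: on repeated independent inputs, the long-run decision rule of any private auditor depends on each person with probability at most $\delta$.
\end{itemize}

\section{An Auditing Framework for People}
\label{sec:framework}

There are $C\ge2$ targets and a horizon $T\in\N\cup\{\infty\}$. People are indexed by $\N$. A \emph{report} is a pair $(i,c)$ of a person and a target. At step $t$ the auditor receives a finite set $R_t$ of reports and then selects $a_t\in[C]$. Formally, an auditor $\gM$ specifies a distribution for $a_t$ for every possible history $(R_1,a_1,\dots,R_t)$. The \emph{transcript} is the sequence of audits.

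\begin{definition}[Active counts and deficit]
The \emph{active count} $n_{t,c}$ is the number of distinct people who reported $c$ after its last audit before step $t$ (or from the start, if there was none), up to and including step $t$. The \emph{deficit} is
\[
d_t:=\max_{c\in[C]}n_{t,c}-n_{t,a_t}.
\]
\end{definition}

If nobody repeats a report that is still pending, these are the counts of \citet{richter2026}, and $d_t$ is the metric of their dynamic experiment.

\begin{remark}[Why people are counted]
If duplicates count, group privacy cannot be improved. Let $\delta\le1/8$. Some target is audited with probability at most $1/2$ when the first step has no reports. If $\lfloor1/(8\delta)\rfloor$ people each report it $k$ times, this probability is at most $5/8$. The deficit is then $k\lfloor 1/(8\delta)\rfloor$ with probability at least $3/8$.
\end{remark}

\section{A Threat Model with Reactive Reports}
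\label{sec:threat}

\paragraph{The adversary.} The organization sees the transcript and knows how everyone would respond to any sequence of audits. It wants to know whether one particular person is in fact filing her reports.

\begin{definition}[Environments]
An \emph{environment} $\gE$ specifies $R_t$ as a function of $(a_1,\dots,a_{t-1})$. It is a \emph{fixed stream} if these functions are constant. It is \emph{$k$-bounded} if every person files at most $k$ reports along every transcript. Deleting all reports of person $i$ gives the environment $\gE^{-i}$.
\end{definition}

\begin{definition}[Per-person privacy]
\label{def:privacy}
An auditor is \emph{$(\epsilon,\delta)$-private for $k$ reports} if, for every $k$-bounded $\gE$, every person $i$ and every event $O$ of transcripts,
\[
\Pr[\gM(\gE)\in O]\le e^{\epsilon}\Pr[\gM(\gE^{-i})\in O]+\delta,
\]
and the same holds with $\gE$ and $\gE^{-i}$ exchanged.
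\end{definition}

For $\epsilon=0$ this bounds the total variation distance by $\delta$. The organization's probability of guessing correctly then exceeds its baseline by at most $\delta/2$, under any prior \citep[Theorem~1]{richter2026}.

\paragraph{What is new in this threat model.} The protected unit is a person, and the times and targets of her reports may depend on the transcript. This is a person-level version of the adaptive model of \citet{jain2023}.

\paragraph{Utility.} We bound the deficit at each step separately.

\begin{definition}[Accuracy]
An auditor is \emph{$(\Delta,\beta)$-accurate} if $\Pr[d_t\ge\Delta]\le\beta$ for every $k$-bounded environment and every step $t\le T$.
\end{definition}

We add the words \emph{on fixed streams} when a definition is required only for those environments. By averaging, both definitions extend to environments that toss coins independently of the auditor. The event $O$ may then depend on the coins. So may the protected person, provided she is determined before the first step.

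\section{Group Privacy as a Baseline}
\label{sec:baseline}

Running a per-report mechanism at level $\delta/k$ protects $k$ reports and multiplies its noise by about $k$. A reconstruction argument in the style of \citet{dinur2003} limits how much of this factor can be saved.

\begin{proposition}[A square root is necessary]
\label{prop:sqrt}
There are absolute constants $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $\beta\le1/100$ and $T\ge3k$. If an auditor is $(0,\delta)$-private for $k$ reports and $(\Delta,\beta)$-accurate, both on fixed streams, then $\Delta\ge c\sqrt k/\delta$.
\end{proposition}

The proof is in Appendix~\ref{app:sqrt}.

\section{A Horizon-Free Auditing Mechanism}
\label{sec:mechanism}

Algorithm~\ref{alg:exp} applies the exponential mechanism \citep{mcsherry2007} at every step. It uses neither a noisy counter nor the horizon.

\begin{algorithm}[H]
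\caption{Exponential Auditing}
\label{alg:exp}
\begin{algorithmic}[1]
\Require Number of targets $C$; parameter $\eta>0$
\For{$t=1,2,\dots$}
\State \textbf{Receive} $R_t$ and update the active counts.
\State \textbf{Select} $a_t=c$ with probability proportional to $\exp(\eta\, n_{t,c})$.
\State \textbf{Reset} the count of $a_t$ to zero.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy and utility]
\label{thm:upper}
At every horizon, including $T=\infty$, Algorithm~\ref{alg:exp} has the following properties.
\begin{enumerate}
\item[(i)] For every $k$, it is $(0,\eta\sqrt k/2)$-private for $k$ reports.
\item[(ii)] Given any history, $\Pr[d_t\ge\Delta]\le Ce^{-\eta\Delta}$.
\item[(iii)] Let $0<\epsilon\le1$ and $\ell:=\ln(1/\delta)\ge1$. If $\eta=\epsilon/(8\sqrt{\ell(k+\ell)})$, it is $(\epsilon,\delta)$-private for $k$ reports.
\end{enumerate}
In particular, $\eta=2\delta/\sqrt k$ gives $(0,\delta)$-privacy for $k$ reports and $\bigl(\sqrt k\ln(C/\beta)/(2\delta),\,\beta\bigr)$-accuracy.
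\end{theorem}

\begin{proof}[Proof sketch]
The relative entropy contributed by a step is at most $\eta^2/2$ times the probability that the step clears one of the person's reports. At most $k$ steps can do so. See Appendix~\ref{app:upper}.
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

\begin{theorem}[Lower bound for reactive reports]
\label{thm:lower}
Let $C\ge2$, $k\ge1$, $0<\delta\le1/8$ and $0<\beta\le1/100$. Put
\begin{equation}
\label{eq:params}
h:=\max\Bigl\{1,\lfloor\log_{81}C\rfloor,\Bigl\lfloor\log_{64}\frac1{50\beta}\Bigr\rfloor\Bigr\},\qquad
m:=\max\Bigl\{1,\Bigl\lfloor\frac{\sqrt k}{101}\Bigr\rfloor\Bigr\},\qquad
w:=\Bigl\lfloor\frac1{8\delta}\Bigr\rfloor .
\end{equation}
There is $T_0\le(kC/\beta)^{O(2^k)}$ such that, for every horizon $T\ge T_0$, every auditor that is $(0,\delta)$-private for $k$ reports and $(\Delta,\beta)$-accurate satisfies
\[
\Delta>hmw\ge10^{-5}\,\frac{\sqrt k\,\ln(C/\beta)}{\delta}.
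\]
\end{theorem}

\begin{corollary}[The long-run price of deniability]
Under the assumptions of Theorem~\ref{thm:lower}, including $T\ge T_0$, the optimal $\Delta$ is $\Theta(\sqrt k\log(C/\beta)/\delta)$, with absolute constants.
\end{corollary}

The proof has two parts. The first finds a moment at which an accurate auditor is sensitive to a group of people $h$ times smaller than its permitted deficit. The second places one person's reports at such moments, up to $k$ times, without letting the auditor single her out.

\subsection{Every Auditor Reveals or Errs}

Fix an auditor, a past history, a batch size $m$ and a distribution $\mu$ on people. A \emph{batch} on target $c$ consists of $m$ people drawn independently from $\mu$, each of whom reports $c$. A \emph{plan} is a randomized strategy that orders batches during the next $L$ steps. It sees the audits but not the names drawn. The \emph{load} of a target is the number of batches the plan has ordered on it that no audit has yet cleared. A step is \emph{bad} if the load of the audited target is at least $h$ below the largest load.

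A plan may \emph{mark} at most one batch, at the time it orders it. It ends by producing a bit $g$, with $g=0$ if it marked nothing. Let $P_1$ be the law of the interaction when all batches are delivered. Let $P_0$ be the law when the marked batch is withheld and the plan is not told. The probability $q$ of marking a batch is the same under both.

\begin{definition}[Revealing and damaging plans]
A plan is \emph{$\gamma$-revealing} if $q\ge\gamma$ and
\[
P_1[g=1]-P_0[g=1]\ge q/4.
\]
It is \emph{damaging} if it marks nothing and its expected number of bad steps is at least $25\beta L$.
\end{definition}

\begin{lemma}[Reveal or err]
\label{lem:dichotomy}
Let $0<\beta\le1/100$ and let $h$ be as in \eqref{eq:params}. There are $L,B\in\N$ and $\gamma>0$, depending only on $C$ and $\beta$, with $L,B,1/\gamma\le(C/\beta)^{O(1)}$, such that the following holds. For every auditor, history, $m$ and $\mu$, some plan with $L$ steps and at most $B$ batches is $\gamma$-revealing or damaging.
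\end{lemma}

\begin{proof}[Proof sketch]
For the term $\log C$, arrange the targets on a ladder with $80^{h-j}$ targets at load $j\ge1$. After an audit, fill each vacancy by promoting a random target from the level below. If no promotion is revealing, a promoted target is not audited much sooner than the many targets it left behind. The number of audits at or above level $j$ then decays geometrically in $j$. Hence a constant fraction of audits go to load $0$ while one target has load $h$. For the term $\log(1/\beta)$ we adapt the interval-halving argument of \citet{cohen2024}. See Appendix~\ref{app:dichotomy}.
\end{proof}

\subsection{From a Revealing Batch to a Revealed Person}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
Treating $w$ people as one reduces to $\delta=1/8$. An accurate auditor rarely admits a damaging plan, so revealing plans are plentiful. A fingerprinting score gives the members of a marked batch an average drift of order $1/m$, with variance at most one. After $k$ marked batches the drift $k/m$ is detectable unless $m=\Omega(\sqrt k)$.

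The difficulty is that almost all batches are unmarked. The protected person cannot spend her reports on them. They also cannot be left to newcomers, since the auditor could treat newcomers and repeat reporters differently. We therefore maintain a shrinking pool of people, within which the protected person is uniformly distributed given everything the auditor has seen. All batches are drawn from this pool, and she appears only in marked ones. See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Shorter horizons]
Each factor is necessary by itself at a polynomial horizon. Proposition~\ref{prop:sqrt} gives $\Omega(\sqrt k/\delta)$ for $\delta\le\delta_0$. The case $k=1$ of Theorem~\ref{thm:lower} gives $\Omega(\log(C/\beta)/\delta)$ with $T_0=(C/\beta)^{O(1)}$.
\end{remark}

\section{Unlimited Reports and an Untrusted Auditor}
\label{sec:unlimited}

With $T=\infty$ and no limit on reports, Proposition~\ref{prop:sqrt} rules out a bounded deficit for small $\delta$ and $\beta$. The deficit can still be small compared with the counts.

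\begin{definition}[Margin]
An auditor with $T=\infty$ has \emph{margin} $(A,\beta)$ if there is $n_0$ such that, for every $n\ge n_0$, every fixed stream and every $t$,
\[
\Pr\Bigl[\max_c n_{t,c}\le n\ \text{ and }\ d_t\ge A\sqrt n\Bigr]\le\beta .
\]
\end{definition}

In the \emph{one-coin protocol}, each person privately flips one coin that lands heads with probability $\delta$. On heads she sends all her reports, and on tails she never sends any. The auditor selects a target with the largest active count among the reports it receives. The deficit is still measured on all reports, sent or not. The auditor's entire view is $(0,\delta)$-private for any number of reports, because with probability $1-\delta$ it does not involve the person at all.

\begin{theorem}[One coin is asymptotically optimal]
\label{thm:coin}
Fix $C\ge2$, $\delta\in(0,1)$ and $\epsilon\in[0,\infty)$, and let
\[
A_\beta:=2\sqrt{\frac{1-\delta}{\delta}\,\ln\frac1\beta}.
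\]
As $\beta\to0$, the one-coin protocol has margin $((1+o(1))A_\beta,\beta)$. Conversely, if an auditor is $(\epsilon,\delta)$-private on fixed streams for every number of reports and has margin $(A,\beta)$, then $A\ge(1-o(1))A_\beta$, where the $o(1)$ term does not depend on the auditor.
\end{theorem}

The converse rests on a fact that does not involve auditing. Let $\nu$ be a distribution on $\{\pm1\}^N$ with full support. For each $R$, let a randomized map $M_R$ turn inputs $x^1,\dots,x^R\in\{\pm1\}^N$ into bits $b^1,\dots,b^R$. Draw the inputs independently from $\nu$. The \emph{empirical rule} $f_R(x)$ is the average of $b^r$ over the rounds with $x^r=x$, or $0$ if there are none.

\begin{lemma}[Long-run privacy is subsampling]
\label{lem:junta}
Suppose that for all $R$ and $i$ there is a randomized map $M_R^{-i}$ that ignores coordinate $i$ of every input and satisfies $\Pr[M_R\in O]\le e^\epsilon\Pr[M_R^{-i}\in O]+\delta$ for all inputs and events $O$. Then every subsequential limit in law $f$ of $(f_R)$ satisfies
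\[
\Pr[f\text{ depends on coordinate }i]\le\delta\qquad\text{for every }i.
\]
\end{lemma}

Both results are proved in Appendix~\ref{app:coin}.

\section{Limitations}
\label{sec:limitations}

First, the product of $\sqrt k$ and $\log(C/\beta)$ is proved necessary only for very long horizons and correspondingly large populations, and we have not optimized its constant. We do not know whether the product is necessary at horizons polynomial in $k$. Second, the logarithmic factor uses reactive reports, including the protected person's choice of when to file. We do not claim it for fixed streams. Third, the accuracy of the one-coin protocol is proved only for fixed streams, and a person whose coin lands heads has no further protection. Where that is unacceptable, Theorem~\ref{thm:upper}(iii) with a very small $\delta$ is the appropriate guarantee. Finally, we assume that nobody can pose as several people, and we report no experiments.

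\section{Related Work}
\label{sec:related}

\paragraph{Whistleblower mechanisms.} The audit model with resets and its $(0,\delta)$ guarantee are due to \citet{richter2026}. \citet{chassang2019} study garbled reports, building on randomized response \citep{warner1965}. That sampling at rate $\delta$ gives $(0,\delta)$-privacy is folklore, and reusing one private coin across time appears in RAPPOR \citep{erlingsson2014}. Our contribution concerning this protocol is its sharp optimality. This is consistent with the negative result of \citet{richter2026}, which concerns randomized response at the selection step.

\paragraph{Individual charging.} \citet{gupta2010} showed that the repeated exponential mechanism has a privacy cost independent of the number of rounds when records are removed on selection. \citet{kaplan2021} obtained a $\sqrt k$ dependence for threshold tests in which each person is charged at most $k$ times. \citet{cohenlyu2023} and \citet{ghazi2024} developed this accounting further. Theorem~\ref{thm:upper} belongs to this line of work, and we claim no new algorithmic idea for it.

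\paragraph{Lower bounds for private selection.} Our score is that of \citet{tardos2008}, whose codes entered privacy through \citet{bun2014}. Removing people with large scores comes from interactive fingerprinting \citep{hardt2014,steinke2015}. \citet{steinke2017} proved a $\sqrt k\log d$ lower bound for selecting $k$ of $d$ columns. There $k$ counts outputs, a person may contribute to any number of columns, and $\delta$ shrinks with the size of the dataset. Here $k$ bounds a person's total input and $\delta$ may be a constant. The ladder and the shrinking pool are the new ingredients that handle these differences.

\paragraph{Continual observation.} \citet{jain2023} formalized privacy for adaptively chosen streams. Separations from fixed streams were given by \citet{bun2026} and \citet{li2026}. \citet{cohen2024} used interval halving to prove a logarithmic lower bound for monitoring one threshold when $\delta$ is small. They also observed that, at constant success probability, error $O(1/\delta)$ suffices for that problem, which stops at its first alarm. We use a conditional form of their argument for the dependence on $\beta$.

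\section{Conclusion}

Over long horizons with reactive reports, protecting a person who files $k$ reports costs a deficit of order $\sqrt k\log(C/\beta)/\delta$, and the exponential mechanism achieves it. On fixed streams with unlimited reports, one private coin per person is asymptotically optimal, so trusting the auditor does not improve the leading term. The main remaining question is how the two factors in the first bound combine at horizons polynomial in $k$.

\begin{thebibliography}{99}
\small
\bibitem[Bun et~al.(2014)]{bun2014} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem[Bun et~al.(2026)]{bun2026} M.~Bun, M.~Gaboardi, and C.~Wagaman. Separating oblivious and adaptive differential privacy under continual observation. arXiv:2603.11029, 2026.
\bibitem[Chassang and Padr\'o i Miquel(2019)]{chassang2019} S.~Chassang and G.~Padr\'o i Miquel. Crime, intimidation, and whistleblowing: A theory of inference from unverifiable reports. \emph{Review of Economic Studies}, 2019.
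\bibitem[Cohen and Lyu(2023)]{cohenlyu2023} E.~Cohen and X.~Lyu. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044, 2023.
\bibitem[Cohen et~al.(2024)]{cohen2024} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. \emph{COLT}, 2024.
\bibitem[Dinur and Nissim(2003)]{dinur2003} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. \emph{PODS}, 2003.
\bibitem[Erlingsson et~al.(2014)]{erlingsson2014} \'U.~Erlingsson, V.~Pihur, and A.~Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. \emph{CCS}, 2014.
\bibitem[Freedman(1975)]{freedman1975} D.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.
\bibitem[Ghazi et~al.(2024)]{ghazi2024} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and A.~Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. \emph{ICML}, 2024.
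\bibitem[Gupta et~al.(2010)]{gupta2010} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar. Differentially private combinatorial optimization. \emph{SODA}, 2010.
\bibitem[Hardt and Ullman(2014)]{hardt2014} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
\bibitem[Jain et~al.(2023)]{jain2023} P.~Jain, S.~Raskhodnikova, S.~Sivakumar, and A.~Smith. The price of differential privacy under continual observation. \emph{ICML}, 2023.
\bibitem[Kaplan et~al.(2021)]{kaplan2021} H.~Kaplan, Y.~Mansour, and U.~Stemmer. The sparse vector technique, revisited. \emph{COLT}, 2021.
\bibitem[Li et~al.(2026)]{li2026} B.~Li, W.~Wang, and P.~Ye. Differentially private continual release with relative error. \emph{ICML}, 2026. arXiv:2608.20230.
\bibitem[McSherry and Talwar(2007)]{mcsherry2007} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
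\bibitem[Richter and Kusner(2026)]{richter2026} L.~Richter and M.~J. Kusner. Plausible deniability guarantees for whistleblowers. arXiv:2607.13928, 2026.
\bibitem[Steinke and Ullman(2015)]{steinke2015} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem[Steinke and Ullman(2017)]{steinke2017} T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection. \emph{FOCS}, 2017.
\bibitem[Szarek(1976)]{szarek1976} S.~Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 1976.
\bibitem[Tardos(2008)]{tardos2008} G.~Tardos. Optimal probabilistic fingerprint codes. \emph{Journal of the ACM}, 2008.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Warner(1965)]{warner1965} S.~Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{JASA}, 1965.
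\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:sqrt} (A Square Root Is Necessary)}
\label{app:sqrt}

We begin with a standard reduction that is used again in Appendix~\ref{app:lower}.

\begin{lemma}[Cloning]
\label{lem:clone}
Let $w\in\N$. If some auditor is $(0,\delta)$-private for $k$ reports and $(\Delta,\beta)$-accurate, then some auditor with the same horizon is $(0,w\delta)$-private for $k$ reports and $(\Delta/w,\beta)$-accurate. The same holds on fixed streams.
\end{lemma}

\begin{proof}
Replace each person by $w$ distinct people who file the same reports, and run the given auditor. This multiplies all counts by $w$. Deleting the $w$ copies one at a time passes through $k$-bounded environments, so the triangle inequality gives the privacy bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
There is an absolute constant $K_0\ge1$ such that an $N\times k$ matrix $X$ of independent uniform signs with $N\le k$ satisfies $\E\|X\|_{\mathrm{op}}^2\le K_0k$ \citep[Theorem~4.4.5]{vershynin2018}. Set $\delta_0=1/(128K_0)$. By Lemma~\ref{lem:clone} with $w=\lfloor\delta_0/\delta\rfloor$, it suffices to prove $\Delta=\Omega(\sqrt k)$ when $\delta=\delta_0$.

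Some target is audited with probability at most $1/2$ on an empty first step, and with probability at most $1/2+\delta_0$ if one person reports it. So $\Delta>1$, which suffices if $N:=\lfloor\delta_0k/100\rfloor$ is zero. Otherwise, suppose that $\Delta\le\sqrt N/20$.

\medskip\noindent\textbf{Step 1: The stream.}
Draw $X$ as above and use $k$ rounds of three steps. In the first step, targets $1$ and $2$ each receive reports from $\lceil\Delta\rceil$ new people. The second step has no reports. If both deficits are below $\Delta$, all counts are now zero. In the third step of round $r$, each person $i\le N$ reports target $1$ if $X_{ir}=1$ and target $2$ otherwise. Let $b_r=1$ if target $1$ is then audited and $b_r=-1$ if not. Put $Y_r=\sum_iX_{ir}$.

Outside an event of probability $3\beta$, either $|Y_r|<\Delta$ or $b_rY_r=|Y_r|$. We have $\E|Y_r|\ge\sqrt{N/2}$ \citep{szarek1976}, so Cauchy--Schwarz gives
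\[
\E[b_rY_r]\ge\sqrt{N/2}-2\Delta-2\sqrt{3\beta N}\ge\sqrt N/4 .
\]

\medskip\noindent\textbf{Step 2: The privacy constraint.}
Let $S=Xb$ and $\theta=\sqrt{k/\delta_0}$. Without person $i$, the vector $b$ is independent of row $i$, so $\Pr[S_i>\theta]\le\delta_0$ by Chebyshev's inequality. With her, this probability is at most $2\delta_0$. Since $\E\|S\|_2^2\le K_0k^2$,
\[
\frac{k\sqrt N}{4}\le\sum_i\E S_i\le N\theta+\sqrt{K_0k^2}\sqrt{2\delta_0N}=N\theta+\frac{k\sqrt N}{8}.
\]
This gives $N\ge\delta_0k/64$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} (Privacy and Utility)}
\label{app:upper}

A target whose count is at least $\Delta$ below the maximum is selected with probability at most $e^{-\eta\Delta}$. This proves (ii). For privacy it suffices to treat finite horizons, since events on finite prefixes approximate all events under both laws simultaneously.

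\medskip\noindent\textbf{Step 1: The likelihood ratio.}
Fix $\gE$ and $i$. A transcript prefix determines the set of targets on which $i$ has a pending report under $\gE$. The counts under $\gE$ and $\gE^{-i}$ differ by one on this set and agree elsewhere. Let $X_t$ indicate that $a_t$ lies in the set. Each such audit clears a report of $i$, so $\sum_tX_t\le k$ on every transcript.

Let $P$ be one of the two transcript laws and $P'$ the other. Put $\sigma=-\eta$ if $P$ is the law with $i$, and $\sigma=\eta$ otherwise. With $p_t=P[X_t=1\mid a_{<t}]$,
\[
\Lambda_t:=\ln\frac{P(a_t\mid a_{<t})}{P'(a_t\mid a_{<t})}=-\sigma X_t+\ln\bigl(1+(e^\sigma-1)p_t\bigr).
\]

\medskip\noindent\textbf{Step 2: Total variation.}
For $\sigma=-\eta$ we have $\E_P[\Lambda_t\mid a_{<t}]\le p_t(\eta+e^{-\eta}-1)\le p_t\eta^2/2$. Also $\sum_t\E_Pp_t=\E_P\sum_tX_t\le k$. Hence $\mathrm{KL}(P\|P')\le k\eta^2/2$, and Pinsker's inequality gives (i).

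\medskip\noindent\textbf{Step 3: Small $\delta$.}
Let $s=2\ell/\epsilon$, so that $s\ge1$ and $s\eta=\frac14\sqrt{\ell/(k+\ell)}\le1/4$. For either sign of $\sigma$, put $y=s(e^\sigma-1)$ and $\lambda=-s\sigma-\ln(1-y)$. Then $|y|\le1.14\,s\eta<1/2$, so
\[
\lambda\le s(e^\sigma-1-\sigma)+y^2\le2s^2\eta^2 .
\]
Moreover,
\[
\E_P\bigl[e^{s\Lambda_t-\lambda X_t}\mid a_{<t}\bigr]=\bigl(1+(e^\sigma-1)p_t\bigr)^s(1-yp_t)\le1 .
\]
It follows that $\E_P\exp(s\sum_t\Lambda_t)\le\exp(2ks^2\eta^2)\le e^{\ell}$. Markov's inequality gives $P[\sum_t\Lambda_t>\epsilon]\le e^{\ell-s\epsilon}=\delta$, which proves (iii). \qed

\section{Proof of Lemma~\ref{lem:dichotomy} (Reveal or Err)}
\label{app:dichotomy}

We distinguish cases by which term attains the maximum in the definition of $h$. In each case we assume that no plan within the stated bounds is $\gamma$-revealing, and we construct a damaging one. Note that $25\beta\le1/4$.

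\subsection{The case $h=1$}

Take $L=B=\gamma=1$. If no batch is ordered, some target $c$ is audited with probability at most $1/2$. Order one marked batch on $c$, and let $g$ indicate that $c$ is audited. This plan is not revealing, so $P_1[g=1]<3/4$. Without its mark, the plan is damaging.

\subsection{The case $h=\lfloor\log_{81}C\rfloor\ge2$: the ladder}

Take $L=2C^2$, $B=h(C+L)$ and $\gamma=1/L$. Let $N_j=80^{h-j}$ for $1\le j\le h$, and $N_0=C-\sum_{j\ge1}N_j$. Since $\sum_{j=0}^h80^j\le81^h\le C$, we have $N_0\ge80^h$.

\medskip\noindent\textbf{Step 1: The plan.}
Assign $N_j$ targets to level $j$, and at step $1$ order $j$ batches on each of them. Suppose that the target audited at step $t-1$ had level $l$. At step $t$ it moves to level $0$. For each $j=1,\dots,l$, independently choose a uniform target among those that had level $j-1$ at step $t-1$. \emph{Promote} it to level $j$ and order one batch on it. At every audit, level $j$ contains $N_j$ targets, each with load $j$.

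Call a step \emph{$j$-high} if its audited target has level at least $j$. Let $f_j$ be the number of $j$-high steps when all batches are delivered, and let $F_j=\E f_j$. Then $F_0=L$ and $F_{h+1}=0$. Every step that is not $1$-high is bad, so it suffices to prove $F_1\le3L/4$.

For $1\le j\le h$ put $K_j=16N_j\le N_{j-1}/5$. A promotion of $u$ to level $j$ at step $t$ ends \emph{early} if $u$ is audited at some step $s\ge t$ without having left level $j$, and at most $K_j$ of the steps $t,\dots,s$ are $(j-1)$-high.

\medskip\noindent\textbf{Step 2: A withheld promotion rarely ends early.}
Fix $t$ and $j$. Mark the batch of the promotion to level $j$ at step $t$, if there is one, and let $g$ indicate that this promotion ends early. Let $q_{t,j}$ be the marking probability. We claim that
\begin{equation}
\label{eq:ghost}
P_0[g=1]\le q_{t,j}/4 .
\end{equation}
Work under $P_0$, and condition on a run through step $t-1$ after which this promotion is due. Let $U$ be the set of targets at level $j-1$ at step $t-1$, so the promoted target $u$ is uniform in $U$. For $s\ge t$, let $U_s$ consist of the members of $U$ that receive no delivered batch in steps $t,\dots,s$ and are not audited in steps $t,\dots,s-1$. This set is determined by the auditor's view just before it chooses $a_s$. The target $u$ has stayed at level $j$ until step $s$ exactly when $u\in U_s$.

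Fix such a view and two targets $v,v'\in U_s$. The view has the same probability given $u=v$ as given $u=v'$. Indeed, exchanging the levels of $v$ and $v'$ changes no other target's level. Neither of them is audited or chosen for another promotion within the view, and each promotion is uniform over a level of fixed size. The auditor receives the same reports in both cases. Therefore, given the view and $a_s$, each member of $U_s$ equals $u$ with probability at most $1/|U_s|$.

Call $s$ a \emph{hit} if $a_s\in U_s$. Every hit is $(j-1)$-high. We have $U_t=U$. Apart from $u$, a $(j-1)$-high step $s$ removes at most one member in passing from $U_s$ to $U_{s+1}$: by the audit if the audited level is $j-1$, and by the next promotion if it is higher. Other steps remove none. So if the promotion ends early at step $s$, then $a_s=u$, the step is among the first $K_j$ hits, and $|U_s|>N_{j-1}-K_j$. The last two conditions depend only on the view and $a_s$. Summing over $s$, the conditional probability of ending early is at most $K_j/(N_{j-1}-K_j)\le1/4$. This proves \eqref{eq:ghost}.

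\medskip\noindent\textbf{Step 3: Counting promotions.}
The plan of Step~2 is not revealing. So either $q_{t,j}<1/L$ or, by \eqref{eq:ghost}, $P_1[g=1]<q_{t,j}/2$. In both cases $P_1[g=1]\le q_{t,j}/2+1/L$. Let $e_j=\sum_tq_{t,j}$ be the expected number of promotions to level $j$. Then $e_j\ge F_j-1$, and the expected number that end early is at most $e_j/2+1$.

At most $f_{j+1}$ promotions to level $j$ end in a further promotion, and at most $N_j$ have not ended by step $L$. Each remaining one that is not early keeps its target at level $j$ during more than $K_j$ steps that are $(j-1)$-high. Level $j$ always holds $N_j$ targets, so there are at most $N_jf_{j-1}/K_j=f_{j-1}/16$ of these. Taking expectations,
\[
e_j\le e_j/2+1+F_{j+1}+N_j+F_{j-1}/16 .
\]
Since $2N_j+3\le C$, we obtain
\begin{equation}
\label{eq:flow}
F_j\le2F_{j+1}+F_{j-1}/8+C\qquad(1\le j\le h).
\end{equation}

\medskip\noindent\textbf{Step 4: Solving the recurrence.}
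We show by downward induction that $F_j\le F_{j-1}/4+(4^{h+1-j}-1)C$. This holds for $j=h+1$. Substituting the bound for $j+1$ into \eqref{eq:flow} gives
\[
F_j/2\le F_{j-1}/8+(2\cdot4^{h-j}-1)C,
\]
which implies the bound for $j$. Hence $F_1\le L/4+4^hC\le L/4+C^2=3L/4$, and the plan of Step~1 is damaging.

\subsection{The case $h=\lfloor\log_{64}(1/(50\beta))\rfloor\ge2$: halving}

Take $L=4^h$, $B=h(L+2)$ and $\gamma=16^{-h}$. Since $25\beta L\le16^{-h}/2$, it suffices to find an unmarked plan that has a bad step with probability at least $16^{-h}/2$.

All plans below order $h$ batches on target $2$ at every step. A run is \emph{quiet} as long as only target $2$ has been audited. Let $\Pi_0$ order nothing else. Its first audit of another target is bad. So we may assume that $\Pi_0$ stays quiet through step $L$ with probability at least $1/2$.

For $i=0,\dots,2h$ we construct a plan $\Pi_i$ and an interval $I_i$ of $L/2^i$ steps with three properties:
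\begin{enumerate}
\item[(a)] $\Pi_i$ orders $i$ batches on target $1$, at fixed times no later than the first step of $I_i$;
\item[(b)] it is quiet just before $I_i$ with probability $q_i\ge4^{-i}$;
\item[(c)] it is quiet through the end of $I_i$ with probability at least $q_i/2$.
\end{enumerate}
Start with $I_0=[L]$. For $i<2h$, obtain $\Pi_{i+1}$ by adding a batch on target $1$ at the first step of $I_i$. Consider marking this batch when the run is still quiet, with $g$ indicating that the run stops being quiet during $I_i$. The marking probability is $q_i\ge\gamma$, and $P_0[g=1]\le q_i/2$ by (c). The marked plan is not revealing, so $\Pi_{i+1}$ is quiet through $I_i$ with probability more than $q_i/4$.

Let $q'$ be the probability that $\Pi_{i+1}$ is quiet through the first half of $I_i$. If $q'\ge q_i/2$, let $I_{i+1}$ be the first half, so that $q_{i+1}=q_i$. Otherwise let it be the second half. Then $q_{i+1}=q'>q_i/4$, and (c) holds because $q_i/4>q'/2$.

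Finally, $I_{2h}$ is a single step. With probability at least $16^{-h}/2$, that step audits target $2$ at load $h$ while target $1$ has load $2h$. \qed

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}
\label{app:lower}

We use the following form of the fingerprinting identity behind the codes of \citet{tardos2008}.

\begin{lemma}[Fingerprinting]
\label{lem:fp}
Let $\phi$ be uniform on $(0,\pi/2)$ and $p=\sin^2\phi$. Given $p$, let $x_1,\dots,x_m$ be independent $\mathrm{Bernoulli}(p)$ bits, and put $z_i=(x_i-p)/\sqrt{p(1-p)}$. For every $G:\{0,1\}^m\to\mathbb R$,
\[
\sum_{i=1}^m\E[z_iG(x)]=\frac{G(1,\dots,1)-G(0,\dots,0)}{\pi}.
\]
\end{lemma}

\begin{proof}
Let $\bar G(p)=\E[G(x)\mid p]$. Differentiating the product measure gives
\[
\sum_i\E[z_iG(x)\mid p]=\sqrt{p(1-p)}\,\bar G'(p)=\frac12\frac{d}{d\phi}\bar G(\sin^2\phi).
\]
Average over $\phi$.
\end{proof}

The second inequality of Theorem~\ref{thm:lower} follows from $h\ge\ln(C/\beta)/22$, $m\ge\sqrt k/202$ and $w\ge1/(16\delta)$. For the first, suppose that $\Delta\le hmw$. By Lemma~\ref{lem:clone}, some auditor is $(0,1/8)$-private for $k$ reports and $(hm,\beta)$-accurate. We derive a contradiction. Take $L,B,\gamma$ from Lemma~\ref{lem:dichotomy}, and fix one plan supplied by that lemma for each history and each $\mu$. Until Step~7, assume that $k\ge101^2$, so that $m\le\sqrt k/101$.

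\medskip\noindent\textbf{Step 1: The environment.}
Set $Q_k=1$, and for $r=k,\dots,1$ define
\[
J_r=\lceil200Q_r/\gamma\rceil,\qquad D_r=m(Q_r+BJ_r),\qquad Q_{r-1}=\lceil kD_r^2/\beta\rceil .
\]
There are $k$ phases. Phase $r$ has $J_r$ episodes of $2C+L$ steps each, so $T_0=(2C+L)\sum_rJ_r$. Since $Q_{r-1}\le(kC/\beta)^{O(1)}Q_r^2$, this satisfies the stated bound.

A \emph{pool} is a list of entries, each consisting of a name and a real score. The pool $\gP_1$ has $mQ_0$ entries with distinct names and score zero. One of them is chosen uniformly before the first step. We call that person the \emph{suspect}. Phase $r$ proceeds as follows.
\begin{enumerate}
\item \emph{Drawing.} Fill a table with $Q_r$ rows and $m$ columns, and a reserve of $mBJ_r$ further places, with copies of independent uniform entries of $\gP_r$. Overwrite one uniformly chosen cell of the table with the suspect's entry. This cell is her entry from now on.
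\item \emph{Cleaning.} Each episode begins with $2C$ steps. In each, if some count is positive, $hm$ entirely new people report a target with the largest count. The environment computes these counts from the reports it has sent and the audits. Cleaning \emph{succeeds} if all counts are zero afterwards.
\item \emph{Running a plan.} If cleaning succeeded and the table has an unused row, spend the next $L$ steps on the plan for the current history, with $\mu$ the law of a uniform name from $\gP_r$. Otherwise send nothing for $L$ steps. Unmarked batches take the next unused names from the reserve. A marked batch takes the next unused row of the table. For it, draw fresh $(p,x,z)$ as in Lemma~\ref{lem:fp}, and let the $i$th person of the row report only if $x_i=1$. The plan is not told $p$ or $x$. When it produces $g$, add $z_ig$ to the score in the $i$th cell of the row.
\item \emph{Updating.} After the last episode, let $\gP_{r+1}$ consist of all cells of the table, used or not, whose score has absolute value less than $4\sqrt k$. If the suspect's cell is not among them, she is \emph{flagged}, her score is frozen, and no further reports are sent.
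\end{enumerate}
Call this the \emph{ideal} environment. A phase has a \emph{collision} if two of the $D_r$ entries in its table and reserve carry the same name. The \emph{legal} environment is the same, except that it stops permanently at the start of the first phase with a collision. In the legal environment each person reports at most once per phase, so it is $k$-bounded. Unless stated otherwise, probabilities refer to the ideal environment with all sent reports delivered.

\medskip\noindent\textbf{Step 2: The suspect is hidden in the pool.}
Let $A_r$ be the event that the suspect has not been flagged before phase $r$. Let $\gF_r$ be the record of the first $r-1$ phases. It contains the tables and reserves, the coins of the plans, the variables $(p,x)$, the reports and the audits. It omits the suspect's initial position and the positions of the overwritten cells.

We claim that, given $A_r$ and $\gF_r$, the suspect's entry is uniform in $\gP_r$. This holds for $r=1$. Suppose it holds for $r$. Then, whichever cell is overwritten, the table and reserve consist of independent uniform entries of $\gP_r$. They are therefore independent of the position of that cell. The episodes depend on the suspect only through the table. Hence
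\begin{equation}
\label{eq:uniform}
\text{given $A_r$ and $\gF_{r+1}$, the suspect's cell is uniform among the $mQ_r$ cells.}
\end{equation}
Conditioning further on $A_{r+1}$ makes it uniform in $\gP_{r+1}$, which completes the induction.

Below, the \emph{past} of an episode in phase $r$ means $\gF_r$ together with the record of the earlier episodes of that phase, excluding unused entries. Given $A_r$ and this past, the unused names are independent with law $\mu$. So the guarantees of Lemma~\ref{lem:dichotomy} apply conditionally on the past.

\medskip\noindent\textbf{Step 3: Collisions and faults are rare.}
Let $r\ge2$, and condition on $A_{r-1}$ and on a record $\gF_r$ with no collision. The names in $\gP_r$ are then distinct. By \eqref{eq:uniform}, phase $r$ is run with probability $|\gP_r|/(mQ_{r-1})$. If it is run, it has a collision with probability at most $D_r^2/|\gP_r|$. So the first collision occurs in phase $r$ with probability at most $D_r^2/Q_{r-1}\le\beta/k$. The same bound holds for $r=1$. The ideal and legal environments thus coincide except with probability $\beta$.

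Call a step \emph{faulty} if it is a bad step of a damaging plan, or a cleaning step in which some target receives reports and is not audited. In the absence of collisions, counts during a damaging plan equal $m$ times the loads, so every faulty step has $d_t\ge hm$. Accuracy in the legal environment now gives
\begin{equation}
\label{eq:faulty}
\Pr[\text{step $t$ is faulty}]\le2\beta\qquad\text{for every }t\le T_0 .
\end{equation}

\medskip\noindent\textbf{Step 4: The table is usually used up.}
We bound the expected number of three kinds of episode in phase $r$.

A cleaning step that audits the reported target reduces the number of nonempty targets. A failed cleaning therefore has more than $C$ faulty steps among its $2C$. By \eqref{eq:faulty}, the expected number of failed cleanings is at most $4\beta J_r$. A damaging plan has at least $25\beta L$ faulty steps in conditional expectation, so the expected number of damaging plans is at most $2J_r/25$. A revealing plan uses a row with conditional probability at least $\gamma$, so the expected number of revealing plans is at most $Q_r/\gamma\le J_r/200$.

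If the phase is run and a row remains unused, all $J_r$ episodes are of these three kinds. By Markov's inequality,
\begin{equation}
\label{eq:used}
\Pr[A_r\text{ and some row remains unused}]\le4\beta+\frac2{25}+\frac1{200}\le\frac18 .
\end{equation}

\medskip\noindent\textbf{Step 5: The suspect is rarely flagged.}
Consider the legal environment with the suspect's reports deleted. The environment still does its bookkeeping as if they had been delivered. In each phase her score changes by $0$ or by $z_ig$, where $i$ is her column. Her bit $x_i$ affects neither the auditor's input nor the plan before $g$ is produced. Given $p$, $g$ and all earlier phases, it is therefore still $\mathrm{Bernoulli}(p)$. Her score is thus a martingale over the phases, and each increment has second moment at most one. By Doob's maximal inequality she is flagged with probability at most $k/(4\sqrt k)^2=1/16$.

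Flagging is a function of the environment's coins and the transcript, and the suspect is chosen before the first step. By privacy, she is flagged with probability at most $3/16$ when her reports are delivered. In the ideal environment this probability is at most $3/16+\beta\le1/4$. Hence $\Pr[A_r]\ge3/4$ for all $r$. By \eqref{eq:used}, phase $r$ uses at least $5Q_r/8$ rows in expectation.

\medskip\noindent\textbf{Step 6: Her score drifts.}
Condition on the past of an episode, and on its cleaning steps, and suppose that it runs a revealing plan with marking probability $q$. We may draw $(p,x)$ before the plan starts. Let $G(x)$ be the conditional probability that $g=1$ given $x$; it does not depend on $p$. Then $G(1,\dots,1)=P_1[g=1]$ and $G(0,\dots,0)=P_0[g=1]$. Since $g=0$ when nothing is marked, Lemma~\ref{lem:fp} shows that the episode adds at least $q/(4\pi)$ to the total score of the table in expectation.

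Summing over episodes, phase $r$ adds at least $5Q_r/(32\pi)$ in expectation. By \eqref{eq:uniform}, the suspect's expected increment is a $1/(mQ_r)$ fraction of the expected total. Her final score $S$ therefore satisfies
\[
\E S\ge\frac{5k}{32\pi m}.
\]
On the other hand, let $\xi_r$ be her increment in phase $r$. Then $\E\xi_r^2\le1$, because $\E z_i^2=1$ and $g\le1$. Her score is frozen once its absolute value reaches $4\sqrt k$, so
\[
\E S\le4\sqrt k+\E\max_r|\xi_r|\le4\sqrt k+\Bigl(\sum_r\E\xi_r^2\Bigr)^{1/2}\le5\sqrt k .
\]
Thus $m\ge\sqrt k/(32\pi)>\sqrt k/101$, a contradiction.

\medskip\noindent\textbf{Step 7: Small $k$.}
If $k<101^2$, then $m=1$. Use the construction of Step~1 with $k$ replaced by $1$, and let the marked batch always be sent. The table consists of the suspect alone. Steps~2--4 are unchanged, so some batch is marked with probability at least $7/8$.

Compare this ideal environment with the one in which the marked batch is withheld. The two agree until a batch is marked, and no plan is run after that episode. Summing the revealing inequality over episodes, the probability that some episode produces $g=1$ differs between them by at least $\frac14\cdot\frac78=\frac7{32}$. Except on a collision, the two processes are the legal environment with and without the suspect. Privacy would require $7/32-2\beta\le1/8$, which is false for $\beta\le1/100$. \qed

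\section{Proofs for Section~\ref{sec:unlimited} (Unlimited Reports)}
\label{app:coin}

\begin{proof}[Proof of Lemma~\ref{lem:junta}]
Write $x_{-i}$ for $x$ without coordinate $i$, and $x^{\oplus i}$ for $x$ with that coordinate flipped. Put $I_i(f)=\max_x|f(x)-f(x^{\oplus i})|$.

First run $M_R^{-i}$, and condition on all $x^r_{-i}$ and all outputs. The signs $x_i^r$ remain independent, with laws $\nu(\cdot\mid x_{-i}^r)$. For each $x$, the quantity
\[
\frac1R\sum_{r}b^r\,\one[x^r_{-i}=x_{-i}]\,\bigl(\one[x_i^r=x_i]-\nu(x_i\mid x_{-i})\bigr)
\]
has mean zero and variance at most $1/R$. The empirical frequency of $x$ tends to $\nu(x)>0$. Hence
\[
f_R(x)-\frac1{R\,\nu(x_{-i})}\sum_rb^r\,\one[x^r_{-i}=x_{-i}]\longrightarrow0
\]
in probability. The subtracted term does not depend on $x_i$, so $I_i(f_R)\to0$ in probability.

Apply the privacy inequality for each input and average. Under $M_R$ we get $\limsup_R\Pr[I_i(f_R)>\tau]\le\delta$ for every $\tau>0$. The set $\{I_i>\tau\}$ is open, so the portmanteau theorem gives $\Pr[I_i(f)>\tau]\le\delta$. Let $\tau\downarrow0$.
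\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coin}]
\textbf{Step 1: The one-coin protocol.}
Let $\chi_i\sim\mathrm{Bernoulli}(\delta)$ be the coins, and let $v=(1-\delta)/\delta$ be the variance of $\chi_i/\delta$. Fix a stream, $t$ and $n$. For each target $c$, list the people who have reported it by step $t$ in order of their latest report, most recent first. Extend the list with unused names. Whatever the audits were, the people pending on $c$ form an initial segment of this list. Let $Z_c(j)$ be the sum of $\chi_i/\delta-1$ over its first $j$ names. The auditor maximizes $n_{t,c}+Z_c(n_{t,c})$. If all counts are at most $n$, then
\[
d_t\le\max_{c,c'}\ \max_{j,j'\le n}\bigl(Z_c(j)-Z_{c'}(j')\bigr).
\]

We use Bernstein's maximal inequality \citep{freedman1975}: for independent centered terms bounded by $b$ in absolute value, with total variance at most $V$, some partial sum reaches $y>0$ with probability at most $\exp(-y^2/(2V+2by/3))$. Fix $\zeta\in(0,1/2)$ and $K=\lceil\zeta^{-2}\rceil$. Round $j$ and $j'$ down to multiples of $\lceil n/K\rceil$. There are at most $K+1$ such grid points. If $d_t\ge A\sqrt n$, one of two things happens. Either a difference at grid points is at least $(1-2\zeta)A\sqrt n$, or some $Z_c$ moves by at least $\zeta A\sqrt n$ within $n/K$ terms of a grid point.

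A difference at grid points has variance at most $2nv$, since people common to both sums cancel. A block has variance at most $nv/K$. For fixed $A$ and $n\to\infty$, the total probability is therefore at most
\[
\bigl(C^2(K+1)^2+2C(K+1)\bigr)\exp\Bigl(-\frac{(1-2\zeta)^2A^2}{4v}+o(1)\Bigr),
\]
uniformly in the stream and in $t$. The prefactor does not depend on $\beta$, and $\zeta$ is arbitrary. This proves the first claim.

\medskip\noindent\textbf{Step 2: A hard stream for the converse.}
Let a private auditor have margin $(A,\beta)$. Put $a=A/\sqrt2+1$, take $N$ large, and let $n=\lceil N/2+N^{2/3}\rceil$. Then $A\sqrt n\le a\sqrt N$. Define $\nu$ by drawing a uniform sign $s$ and then $N$ independent signs with mean $sa/\sqrt N$. Write $\nu_+$ and $\nu_-$ for the two conditional laws, and $Y(x)=\sum_ix_i$.

The stream has $R$ rounds of three steps. In the first step all $N$ people report both target $1$ and target $2$. The second step has no reports. By the margin at scale $N$, all counts are then zero except with probability $2\beta$. In the third step of round $r$, person $i$ reports target $1$ if $x_i^r=1$ and target $2$ otherwise. Let $b^r\in\{0,1\}$ indicate that target $1$ is then audited. This defines a map $M_R$. Deleting the reports of person $i$ defines a map $M_R^{-i}$ as required by Lemma~\ref{lem:junta}.

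For $f:\{\pm1\}^N\to[0,1]$ define
\[
\mathrm{err}(f)=\sum_x\nu(x)\Bigl(\one[Y(x)\ge a\sqrt N]\,(1-f(x))+\one[Y(x)\le-a\sqrt N]\,f(x)\Bigr).
\]
If the counts were cleared and $|Y|\le2N^{2/3}$, the counts at the third step are at most $n$. A decision counted by $\mathrm{err}$ then has deficit at least $A\sqrt n$. By compactness, $(f_R)$ has a subsequential limit in law $f$. Averaging the margin guarantee over rounds and letting $R\to\infty$ along this subsequence gives
\begin{equation}
\label{eq:err}
\E\,\mathrm{err}(f)\le3\beta+\nu\bigl(|Y|>2N^{2/3}\bigr)=3\beta+o_N(1).
\end{equation}

\medskip\noindent\textbf{Step 3: Rules that depend on few people.}
Fix $\rho\in(\delta,1)$. By Lemma~\ref{lem:junta} and Markov's inequality, with probability at least $1-\delta/\rho$ the rule $f$ depends only on some set $H$ of $\lfloor\rho N\rfloor$ coordinates. Fix such an $f$ and $H$, and put
\[
W=\frac1{\sqrt N}\sum_{i\in H}x_i,\qquad W'=\frac1{\sqrt N}\sum_{i\notin H}x_i .
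\]
Consider a pattern $y$ on $H$ with $-1\le W\le0$. It satisfies $\nu_-(y)\ge\nu_+(y)$. By symmetry, $\nu_-(W'\le-a-1)=\nu_+(W'\ge a+1)$. The pattern therefore contributes at least
\[
\tfrac12\,\nu_+(W'\ge a+1)\bigl(\nu_+(y)(1-f(y))+\nu_-(y)f(y)\bigr)\ge\tfrac12\,\nu_+(W'\ge a+1)\,\nu_+(y)
\]
to $\mathrm{err}(f)$. Summing over these patterns gives
\[
\mathrm{err}(f)\ge\tfrac12\,\nu_+(W'\ge a+1)\;\nu_+(-1\le W\le0).
\]
The right side does not depend on $H$. By the central limit theorem, as $N\to\infty$ it tends to
\[
\psi(a):=\tfrac12\Pr\bigl[\mathcal N((1-\rho)a,\,1-\rho)\ge a+1\bigr]\;\Pr\bigl[-1\le\mathcal N(\rho a,\,\rho)\le0\bigr].
\]

\medskip\noindent\textbf{Step 4: Conclusion.}
Together with \eqref{eq:err}, this gives $(1-\delta/\rho)\,\psi(a)\le3\beta$. The function $\psi$ is positive and continuous, so $a\to\infty$ as $\beta\to0$. Gaussian tail estimates give
\[
-\ln\psi(a)=(1+o(1))\frac{a^2}2\Bigl(\frac{\rho^2}{1-\rho}+\rho\Bigr)=(1+o(1))\frac{\rho\,a^2}{2(1-\rho)} .
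\]
Since $A=\sqrt2\,(a-1)$, we conclude that $A^2\ge(4-o(1))\frac{1-\rho}{\rho}\ln\frac1\beta$, uniformly over auditors. Letting $\rho\downarrow\delta$ completes the proof.
\end{proof}

\end{document}
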